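\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A short proof of the asymptotic normality of the HKM statistic for
multivariate reflected symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henze and Mayer showed that the affine invariant statistic of Henze, Klar and
Meintanis for testing reflected symmetry about an unknown center is
asymptotically normal under each fixed alternative with finite fourth moments.
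We give an elementary proof of this theorem. A change of variables moves the
sample covariance matrix from the data into the weight function, after which
the integrand is a smooth function of an ordinary sample mean. One Taylor
expansion and the central limit theorem on the real line then give the result.
We also show that the limit variance is positive, and that its known estimator
is nonnegative and strongly consistent.
\end{abstract}

\section{Introduction}

A distribution on $\R^d$ is symmetric about the origin precisely when its
characteristic function is real, and several tests for symmetry rest on this
fact. Suppose that $X,X_1,X_2,\ldots$ are independent and identically
distributed (i.i.d.) random column vectors in $\R^d$, $d\ge1$. For the
hypothesis
\[
H_0:\ X-\mu\ \overset{\mathcal D}{=}\ \mu-X\quad\text{for some }\mu\in\R^d
\]
of {\em reflected symmetry}, Henze, Klar and Meintanis \cite{hkm} proposed an
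affine invariant weighted $L^2$-statistic $T_{n,a}$. Henze and Mayer
\cite[Theorem 3.3]{hm} proved that, under a fixed alternative,
$\sqrt n(T_{n,a}/n-\Delta)$ has a normal limit law, where $\Delta$ measures
the asymmetry of $X$.

The difficulty is that $T_{n,a}$ is computed from empirically standardized
observations, which are dependent. The proof sketched in \cite{hm} follows
\cite{hkm} and the general scheme of \cite{beh}. It approximates the underlying
process in two stages, using an expansion of the inverse square root of the
sample covariance matrix from \cite{hw} and bounds for the distances between
the standardized and the original observations. It then applies the central
limit theorem in a Hilbert space. Later work on related statistics proceeds in
the same way, see \cite{deh} and the survey \cite{eh}. Another route would be
to treat $T_{n,a}/n$ as a $V$-statistic with estimated parameters, in the
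spirit of \cite{randles}, \cite{dgo} and \cite{bfm}. That route combines
Hoeffding's projection with an approximation that is uniform in the parameter.

The aim of this note is a proof that needs none of these tools. We never
compare the standardized observations with the original ones. Instead, we
remove the standardization from the data by an exact substitution, and we
apply the classical delta method under the integral sign. There is a single
error term, and it is controlled by the variance of a sample mean. The
substitution itself is familiar: the normality test of Epps and Pulley
\cite{ep} was originally written with a weight function that depends on the
sample variance. We are not aware of its earlier use for the present purpose.

Section \ref{sechkm} introduces the statistic and the substitution. Section
\ref{secalt} contains the theorem of Henze and Mayer and its complete proof.
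In Section \ref{secest} we add two results on the limit variance, which justify
the asymptotic confidence interval for $\Delta$. These two results are proved
in Section \ref{secproofs}.

\section{The HKM statistic}\label{sechkm}

Unless stated otherwise, integrals extend over $\R^d$. We write $\|\cdot\|$ for
the Euclidean norm (the Frobenius norm in the case of matrices), $\rI_d$ for the
identity matrix, and
\[
\overline X_n=\frac1n\sum_{j=1}^nX_j,\qquad
S_n=\frac1n\sum_{j=1}^nX_jX_j^\top-\overline X_n\overline X_n^\top,\qquad
Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),
\]
where $S_n^{-1/2}$ is the positive definite square root of $S_n^{-1}$. As in
\cite{hm}, we suppose that $X$ has a Lebesgue density and that $n\ge d+1$, so
that $S_n$ is invertible almost surely. Fix $a>0$ and put
$w(t)=\exp(-a\|t\|^2)$. The statistic of \cite{hkm} is
\begin{equation}\label{defT}
T_{n,a}=n\int\bigg(\frac1n\sum_{j=1}^n\sin(t^\top Y_{n,j})\bigg)^2w(t)\dd t .
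\end{equation}
For a positive definite matrix $A$, let
\[
w_A(t)=\sqrt{\det A}\,\exp(-a\,t^\top At).
\]
Replacing the variable $t$ in \eqref{defT} with $S_n^{1/2}t$, we obtain
\begin{equation}\label{subst}
\frac{T_{n,a}}n=\int\bigg(\frac1n\sum_{j=1}^n
\sin\big(t^\top X_j-t^\top\overline X_n\big)\bigg)^2w_{S_n}(t)\dd t .
\end{equation}

\section{Asymptotics under fixed alternatives}\label{secalt}

From now on, the law of $X$ is an alternative to $H_0$ that satisfies
\begin{equation}\label{mom}
\BE\|X\|^4<\infty,\qquad \BE X=0,\qquad \BE[XX^\top]=\rI_d .
\end{equation}
These are the assumptions of \cite{hm}. The last two are only a normalization,
since $T_{n,a}$ is affine invariant. Let
\begin{align*}
\rR(t)&=\BE\cos(t^\top X), & \rI(t)&=\BE\sin(t^\top X),\\
\rC(t)&=\BE[X\cos(t^\top X)], & \rS(t)&=\BE[X\sin(t^\top X)],
\end{align*}
and $\Delta=\int\rI(t)^2w(t)\dd t$. Note that $\rI$ is continuously
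differentiable with gradient $\rC$, and that $\|\rC(t)\|\le\BE\|X\|\le\sqrt d$.

\begin{theorem}[Henze and Mayer \cite{hm}]\label{main}
As $n\to\infty$,
\[
\sqrt n\Big(\frac{T_{n,a}}n-\Delta\Big)
\overset{\mathcal D}{\longrightarrow}\mathrm N(0,\sigma^2).
\]
Here,
\begin{equation}\label{defsigma}
\sigma^2=4\iint K(s,t)\,\rI(s)\rI(t)\,w(s)w(t)\dd s\dd t
\end{equation}
and
\begin{align*}
K(s,t)={}&\BE[\sin(s^\top X)\sin(t^\top X)]-\rI(s)\rI(t)\\
&-\rR(t)t^\top\rS(s)-\rR(s)s^\top\rS(t)+\rR(s)\rR(t)s^\top t\\
&-\tfrac12t^\top\BE[\sin(s^\top X)XX^\top]\rC(t)+\tfrac12\rI(s)t^\top\rC(t)\\
&-\tfrac12s^\top\BE[\sin(t^\top X)XX^\top]\rC(s)+\tfrac12\rI(t)s^\top\rC(s)\\
&+\tfrac12\rR(s)s^\top\BE[Xt^\top XX^\top]\rC(t)
 +\tfrac12\rR(t)t^\top\BE[Xs^\top XX^\top]\rC(s)\\
&+\tfrac14\big\{\rC(s)^\top\BE[XX^\top st^\top XX^\top]\rC(t)
 -s^\top\rC(s)\,t^\top\rC(t)\big\}.
\end{align*}
\end{theorem}

\noindent{\sc Proof.} Put
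\begin{align*}
\psi(t,x)&=\sin(t^\top x)-\rI(t)-\rR(t)t^\top x
-\tfrac12t^\top(xx^\top-\rI_d)\rC(t),\\
h(x)&=2\int\psi(t,x)\,\rI(t)w(t)\dd t .
\end{align*}
(The function $\psi$ also occurs in \cite{hm}.) By the Lindeberg--L\'evy
theorem and Slutsky's lemma, it suffices to prove
\begin{equation}\label{expansion}
\frac{T_{n,a}}n-\Delta=\frac1n\sum_{j=1}^nh(X_j)+O_\PP\Big(\frac1n\Big)
\end{equation}
and
\begin{equation}\label{var}
\BE h(X)=0,\qquad\BE[h(X)^2]=\sigma^2 .
\end{equation}

We work in the finite-dimensional Euclidean space of quadruples $(u,v,m,Q)$,
where $u,v\in\R$, $m\in\R^d$, and $Q$ is a symmetric $(d\times d)$-matrix. Let
\[
Z(t,x)=\big(\cos(t^\top x),\,\sin(t^\top x),\,x,\,xx^\top\big),\qquad
\overline Z_n(t)=\frac1n\sum_{j=1}^nZ(t,X_j),
\]
and $z(t)=\BE Z(t,X)=(\rR(t),\rI(t),0,\rI_d)$. On the open set where
$Q-mm^\top$ is positive definite, define the smooth function
\[
F_t(u,v,m,Q)=\big(v\cos(t^\top m)-u\sin(t^\top m)\big)^2\,w_{Q-mm^\top}(t).
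\]
By \eqref{subst} and the formula for the sine of a difference,
\begin{equation}\label{key}
\frac{T_{n,a}}n-\Delta=\int\big\{F_t(\overline Z_n(t))-F_t(z(t))\big\}\dd t .
\end{equation}
We expand $F_t$ about $z(t)$.

\smallskip
{\em The linear term.} Let $L_t$ be the derivative of $F_t$ at $z(t)$, fix
$x\in\R^d$, and put $H=xx^\top-\rI_d$. The derivative of $mm^\top$ vanishes at
$m=0$, and that of $\sqrt{\det A}$ at $\rI_d$ in the direction $H$ is
$\frac12\tr H$. Hence
\begin{align*}
L_t\big(Z(t,x)-z(t)\big)
&=2\big(\sin(t^\top x)-\rI(t)-\rR(t)t^\top x\big)\rI(t)w(t)\\
&\qquad+\big(\tfrac12\tr H-a\,t^\top Ht\big)\rI(t)^2w(t)\\
&=2\psi(t,x)\rI(t)w(t)+\tfrac12\operatorname{div}_t\big(\rI(t)^2w(t)Ht\big),
\end{align*}
where the last step is the product rule with $\nabla\rI=\rC$ and
$\nabla w(t)=-2aw(t)t$. The divergence integrates to zero, because the vector
field and its first derivatives are bounded by a polynomial times $w(t)$. So
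the integral of the left-hand side is $h(x)$, and linearity gives
\begin{equation}\label{linear}
\int L_t\big(\overline Z_n(t)-z(t)\big)\dd t=\frac1n\sum_{j=1}^nh(X_j).
\end{equation}

{\em The remainder.} The compact convex set
\[
B=\big\{|u|\le1,\ |v|\le1,\ \|m\|\le\tfrac12,\ \|Q-\rI_d\|\le\tfrac14\big\}
\]
contains every $z(t)$, and $t^\top(Q-mm^\top)t\ge\|t\|^2/2$ on $B$. Each
partial derivative of $F_t$ is $\exp(-a\,t^\top(Q-mm^\top)t)$ times a
polynomial in $t$, $\cos(t^\top m)$ and $\sin(t^\top m)$, whose coefficients
are smooth functions of $(u,v,m,Q)$ alone. Each differentiation raises the
degree in $t$ by at most two. For some constant $c$, the norm of the Hessian of
$F_t$ is therefore bounded on $B$ by the integrable function
\[
M(t)=c\,(1+\|t\|^4)\exp(-a\|t\|^2/2).
\]
The first two components of $\overline Z_n(t)$ lie in $[-1,1]$, and the other
two do not depend on $t$. By the law of large numbers, the event
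$\{\overline Z_n(t)\in B\text{ for all }t\}$ thus has probability tending to
one. On this event, \eqref{key}, \eqref{linear} and Taylor's theorem yield
\[
\bigg|\frac{T_{n,a}}n-\Delta-\frac1n\sum_{j=1}^nh(X_j)\bigg|
\le\int M(t)\,\|\overline Z_n(t)-z(t)\|^2\dd t .
\]
Since $\overline Z_n(t)$ is a mean of i.i.d.\ vectors,
\[
\BE\|\overline Z_n(t)-z(t)\|^2\le\frac{\BE\|Z(t,X)\|^2}n
=\frac{1+d+\BE\|X\|^4}n .
\]
The last integral thus has expectation $O(1/n)$, and \eqref{expansion} follows
from Markov's inequality.

\smallskip
{\em The variance.} Write $\psi(t,X)=\alpha_t-\beta_t-\gamma_t$, where
\[
\alpha_t=\sin(t^\top X)-\rI(t),\quad\beta_t=\rR(t)t^\top X,\quad
\gamma_t=\tfrac12t^\top(XX^\top-\rI_d)\rC(t).
\]
By \eqref{mom}, these variables are centred, and the six lines in the
definition of $K(s,t)$ are, in this order, the expectations of
\[
\alpha_s\alpha_t,\quad
-\alpha_s\beta_t-\beta_s\alpha_t+\beta_s\beta_t,\quad
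-\alpha_s\gamma_t,\quad-\gamma_s\alpha_t,\quad
\beta_s\gamma_t+\gamma_s\beta_t,\quad\gamma_s\gamma_t .
\]
Thus $\BE\psi(t,X)=0$ and $\BE[\psi(s,X)\psi(t,X)]=K(s,t)$. In view of
\begin{equation}\label{psibound}
|\psi(t,x)|\le2\sqrt d\,(1+\|t\|)(1+\|x\|^2),
\end{equation}
Fubini's theorem gives \eqref{var}. \qed

\vspace*{3mm}
The proof does not use the asymmetry of $X$, and the density serves only to
ensure that $T_{n,a}$ is defined. If $T_{n,a}$ is set to zero whenever $S_n$ is
singular, then \eqref{expansion} and \eqref{var} hold for every distribution
that satisfies \eqref{mom}.

\section{Estimation of the limit variance}\label{secest}

To derive a confidence interval for $\Delta$ from Theorem \ref{main}, one needs
to know that $\sigma^2$ is positive, and one has to estimate it. For both
purposes, it is helpful to put $g(x)=\int\sin(t^\top x)\rI(t)w(t)\dd t$ and
\[
b=\int t\,\rR(t)\rI(t)w(t)\dd t=\BE\nabla g(X),\qquad
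\Gamma=\int t\,\rC(t)^\top\rI(t)w(t)\dd t=\BE[\nabla g(X)X^\top].
\]
Then $\Delta=\BE g(X)$, and the definition of $h$ reads
\begin{equation}\label{hform}
h(x)=2g(x)-2\Delta-2b^\top x-x^\top\Gamma x+\tr\Gamma .
\end{equation}

\begin{proposition}\label{positive}
If $X$ has a density, satisfies \eqref{mom} and is not reflected symmetric,
then $\sigma^2>0$.
\end{proposition}

Let $\rI_n$, $K_n$, $g_n$ and $h_n$ be the versions of $\rI$, $K$, $g$ and $h$
in which every expectation is taken with respect to the empirical distribution
of $Y_{n,1},\ldots,Y_{n,n}$. The estimator proposed in \cite{hm} is
\begin{equation}\label{defest}
\widehat\sigma_n^2=4\iint K_n(s,t)\,\rI_n(s)\rI_n(t)\,w(s)w(t)\dd s\dd t .
\end{equation}
This empirical distribution itself satisfies \eqref{mom}. We may therefore
apply \eqref{var} to it, and we obtain without further calculation
\[
\widehat\sigma_n^2=\frac1n\sum_{j=1}^nh_n(Y_{n,j})^2 .
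\]
This is a compact form of Proposition 4.1 of \cite{hm}. It can be evaluated
from the empirical version of \eqref{hform}, since
\[
g_n(y)=\frac1{2n}\Big(\frac\pi a\Big)^{d/2}\sum_{k=1}^n
\Big\{\exp\Big(-\frac{\|y-Y_{n,k}\|^2}{4a}\Big)
-\exp\Big(-\frac{\|y+Y_{n,k}\|^2}{4a}\Big)\Big\}.
\]
It also shows that $\widehat\sigma_n^2\ge0$, so the occasional negative values
in Tables 1 and 2 of \cite{hm} cannot arise from an exact evaluation of
\eqref{defest}. The following result is Theorem 4.2 of \cite{hm}, with almost
sure convergence in place of convergence in probability.

\begin{theorem}\label{consistent}
Under \eqref{mom}, $\widehat\sigma_n^2\to\sigma^2$ almost surely.
\end{theorem}

Let $q$ be the $(1-\alpha/2)$-quantile of the standard normal law, where
$0<\alpha<1$. Together, Theorem \ref{main}, Proposition \ref{positive} and
Theorem \ref{consistent} show that the interval with endpoints
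$T_{n,a}/n\pm q\,\widehat\sigma_n/\sqrt n$ covers $\Delta$ with probability
tending to $1-\alpha$.

\section{Proofs}\label{secproofs}

{\sc Proof of Proposition \ref{positive}.} Because of the Gaussian weight, the
integral defining $g$ extends to an entire function on $\mathbb C^d$. By
\eqref{hform}, $h$ is real analytic. Suppose that $\sigma^2=0$. Then $h(X)=0$
almost surely by \eqref{var}, and so $h$ vanishes on a set of positive Lebesgue
measure. A real analytic function on $\R^d$ with this property vanishes
identically, see, e.g., \cite{mityagin}. Taking odd parts in \eqref{hform}, we
get $g(x)=b^\top x$ for all $x$. Since $g$ is bounded, this forces $g\equiv0$,
whence $\Delta=\BE g(X)=0$. By continuity, $\rI\equiv0$. The characteristic
function of $X$ is then real, which contradicts the asymmetry of $X$. \qed

\vspace*{4mm}
\noindent{\sc Proof of Theorem \ref{consistent}.} We have
$\|Y_{n,j}-X_j\|\le\varepsilon_n(1+\|X_j\|)$, where
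\[
\varepsilon_n=\|S_n^{-1/2}-\rI_d\|+\|S_n^{-1/2}\overline X_n\|\to0
\quad\text{almost surely.}
\]
Let $f:\R^d\to\R$ be continuously differentiable with
$\|\nabla f(x)\|\le c_f(1+\|x\|)^3$ for some constant $c_f$. As soon as
$\varepsilon_n\le1$, the mean value theorem gives
\[
|f(Y_{n,j})-f(X_j)|\le8c_f\,\varepsilon_n(1+\|X_j\|)^4,\qquad j=1,\ldots,n.
\]
By the strong law of large numbers,
\begin{equation}\label{lln}
\frac1n\sum_{j=1}^nf(Y_{n,j})\to\BE f(X)\quad\text{almost surely.}
\end{equation}
For fixed $(s,t)$, the product $K(s,t)\rI(s)\rI(t)$ is a polynomial in finitely
many expectations $\BE f(X)$ of this kind. Hence
$K_n(s,t)\rI_n(s)\rI_n(t)$ converges to it almost surely. By Fubini's theorem,
with probability one this convergence holds for Lebesgue almost all $(s,t)$.

Now apply \eqref{psibound} and the identity
$K(s,t)=\BE[\psi(s,X)\psi(t,X)]$ to the empirical distribution of the
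$Y_{n,j}$. This gives
\[
|K_n(s,t)\rI_n(s)\rI_n(t)|\le4d\,(1+\|s\|)(1+\|t\|)\,
\frac1n\sum_{j=1}^n\big(1+\|Y_{n,j}\|^2\big)^2 .
\]
By \eqref{lln}, the average on the right is almost surely bounded in $n$.
Dominated convergence in \eqref{defest} finishes the proof. \qed

\end{document}
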